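# Replay in Disguise: Decoding Training Samples from Low-Rank Random Features in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar-free continual learning asks a model to keep what it has learned without keeping the data. RanPAC stores the Gram matrix of $E$ random ReLU features, and LoRanPAC stores a continually truncated SVD of those features. We prove that both memories are encoded replay buffers. This happens far below the width $E\approx Md$ at which $M$ samples in $\mathbb R^d$ were known to be recoverable. For every separated dataset and every truncation rule, a rank-$k$ memory of width $\tilde O(M+d)$ reveals at least $k-\epsilon M$ samples, approximately and up to sign. For well-spread data, we find them in polynomial time at width $\tilde O(d\sqrt M)$. Without truncation, the same algorithm leads to exact recovery of all samples and labels. Finally, the full Gram matrix reveals every separated dataset with $M\ge d$ at width $\tilde O(M^{2/3}d^{1/3})$. For random data with $d\le M\le d^2$, width $\tilde O(\sqrt{Md})$ suffices, which is optimal up to logarithms for finite-precision storage.

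## 1 Introduction

Methods for *continual learning* (CL) are commonly divided into those that replay stored samples and those that are *exemplar-free*. A successful family of the second kind includes ACIL (Zhuang et al., 2022), RanPAC (McDonnell et al., 2023), and LoRanPAC (Peng et al., 2025). These methods pass frozen pre-trained features through a wide random ReLU layer and update second-order statistics. ACIL was presented as protecting privacy for this reason. LoRanPAC also discards part of the spectrum after every task, and Peng et al. bound the effect of this truncation on regression errors. A more basic question remains: *what do these learners forget?*

Existing reconstruction theory does not reach their regime. The law of Iurada et al. (2025) identifies $M$ samples in $\mathbb R^d$ once the width $E$ exceeds $Md$. The class-incremental experiments of Peng et al. have $E=10^5$ and $Md>10^6$. Moreover, truncation removes the samples from the stored subspace, in a way that depends on the random layer itself.

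We show that much smaller widths suffice, and that truncation offers little protection. Up to logarithmic factors, our results are as follows.

- At width $M+d$, truncating a fraction $\zeta$ of the spectrum hides at most about a fraction $\zeta$ of any separated dataset (Theorem 1). This needs no eigengap and holds for any number and order of tasks.
- At width $d\sqrt M$, these samples can be found in polynomial time under one checkable condition on the data (Theorem 2). Random data satisfy the condition for $M$ up to nearly $d^2$, where the width is nearly linear in $M$.
- Without truncation, the samples are revealed even when $E\ll M$ (Theorem 3). For random data, the threshold is $\sqrt{Md}$, the width at which the Gram matrix first has enough bits to hold them (Corollary 1).

## 2 Technical Background

**Problem Setting.** After some number of tasks, the learner has seen pre-trained features $X=[x_1,\dots,x_M]\in\mathbb R^{d\times M}$ with label matrix $Y$. We call the $x_i$ *samples* and take them to be unit vectors. We measure distance up to sign:
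$$\operatorname{dist}(x,y):=\sqrt{1-\langle x,y\rangle^2}=\|xx^\top-yy^\top\|.$$
A sample is *$\delta$-isolated* if its distance to every other sample is at least $\delta$.

**Random ReLU Features.** The matrix $P\in\mathbb R^{E\times d}$ has independent rows $p_a\sim\mathcal N(0,I)$, drawn independently of the data. Put
$$H:=\operatorname{relu}(PX),\quad h(p):=\operatorname{relu}(X^\top p),\quad K:=\mathbb E[h(p)h(p)^\top],\quad \widehat K:=H^\top H/E .$$
Since $P$ is needed for prediction, it is available to the decoder.

**What the Learner Stores.** RanPAC stores $G:=HH^\top$ and $J:=YH^\top$. LoRanPAC replaces $G$ by a factor $\Phi_t=\widetilde U_{1:t}\widetilde\Sigma_{1:t}$. Given the features $H_t$ of task $t$, it forms $B_t=[\Phi_{t-1},H_t]$ and sets $\Phi_t=B_tO_t$. Here $O_t$ holds the top $k_t$ right singular vectors of $B_t$. After $M_t$ samples, $k_t=\lceil(1-\zeta)\min\{E,M_t\}\rceil$, possibly capped.

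Both steps preserve the form
$$\Phi=HV,\qquad V\in\mathbb R^{M\times k},\qquad V^\top V=I_k, \tag{1}$$
because $V_t=\operatorname{diag}(V_{t-1},I)\,O_t$. This is a classical property of incremental SVD (Chahlaoui et al., 2003).

We call any matrix of the form (1) a *rank-$k$ memory*. The matrix $V$ is unknown to the decoder and may depend arbitrarily on $X$, $Y$, and $P$. If $E\ge M$, every $E\times M$ matrix $\Phi$ with $\Phi\Phi^\top=G$ is a rank-$M$ memory, so RanPAC is included.

## 3 Decoding via Fourier Probes and Sums of Squares

**A Membership Test.** Given $\epsilon,\delta\in(0,1/2]$, let
$$L:=\log\frac{EMd}{\epsilon\delta},\qquad \omega:=\frac{C_0\sqrt L}{\delta},\qquad \Psi:=\Phi\,(\Phi^\top\Phi/E+I)^{-1/2},$$
where $C_0$ is a large absolute constant. A unit vector $x$ *passes the test* if
$$F(x):=\frac1E\big\|\Psi^\top\cos(\omega Px)\big\|\ \ge\ \frac{\epsilon}{20\,\omega^2}. \tag{2}$$
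The oscillating probe correlates with the ReLU feature of $x_i$ only if $x$ is close to $\pm x_i$. Replacing $\Phi$ by $\Psi$ stops the large eigenvalues of $K$ from amplifying the sampling error.

**Efficient Search.** To find vectors that pass (2), define
$$Q(p):=\sqrt{2\pi}\Big(pp^\top-\frac{\|p\|^2}{d}I\Big),\qquad S(z):=\frac1E\sum_{a=1}^E(\Psi z)_a\,Q(p_a),\quad z\in\mathbb R^k .$$
For well-spread data, every sample is an approximate eigenvector of every $S(z)$. The difficulty is to find a $z$ for which its eigenvalue is large.

We use a *pseudo-expectation* $\widetilde{\mathbb E}$. This is a linear functional on polynomials of degree at most six in $(x,z)\in\mathbb R^d\times\mathbb R^k$. It satisfies $\widetilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $\|x\|^2-1$ and $\|z\|^2-1$. Finding one is a semidefinite program.

> **Algorithm 1.** *Input:* $P$, $\Phi$, $\epsilon$. Use at most $d^3$ rows. Let $\gamma$ be the constant of Lemma 7 for $\sigma=\epsilon^4/600$. Set $\delta=1/\log d$, and use the test (2) with parameters $(\gamma,\delta)$. Start with $\mathcal R=\emptyset$ and repeat at most $M$ times:
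>
> 1. Find $\widetilde{\mathbb E}$ with $\widetilde{\mathbb E}[x^\top S(z)x]\ge\epsilon/4$ and $\widetilde{\mathbb E}[(2\delta-\langle y,x\rangle^2)zz^\top]\succeq0$ for all $y\in\mathcal R$. Stop if there is none.
> 2. For each projector $\Pi$ onto the eigenvectors of $\widetilde{\mathbb E}[zz^\top]$ below some level, draw $d^{C(\epsilon)}$ standard Gaussian matrices $\Omega$. List the eigenvectors of $\widetilde{\mathbb E}[(z^\top\Pi\Omega\Pi z)\,\Pi zz^\top\Pi]$.
> 3. For each listed $z$, take the span of the eigenvectors of $S(z)$ whose eigenvalues have magnitude at least $\gamma/2$. If its dimension is at most $10/\gamma^2$, form a $1/(2\omega)$-net of its unit sphere.
> 4. Add to $\mathcal R$, one at a time, each net point that passes the test and has distance above $1/2$ from all of $\mathcal R$.

**A Test for Narrow Layers.** When $E<M$, the range of $G$ can be all of $\mathbb R^E$, so we use its entries instead. Split the rows into blocks $0,1,2$ of size $n=\lfloor E/3\rfloor$, indicated by superscripts. Take $\epsilon=1/2$, $\bar\lambda:=\max\{1,M/E\}$, and $\lambda:=C_1L^{C_1}\bar\lambda$ for a large absolute constant $C_1$. Put
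$$\Gamma:=G^{(12)}-G^{(10)}\big(G^{(00)}+n\lambda I\big)^{-1}G^{(02)}.$$
The test is
$$F_G(x):=\frac1{n^2}\cos(\omega P^{(1)}x)^\top\,\Gamma\,\cos(\omega P^{(2)}x)\ \ge\ \frac1{256\,\omega^4}. \tag{3}$$

*Remark 1 (Computational Model).* We count arithmetic operations. As is customary, we treat eigendecompositions and semidefinite programs with bounded variables as solved exactly in polynomial time.

## 4 Provably Recovered Samples

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue.

**Recovery at Linear Width.** The first result makes no assumption on the data.

**Theorem 1.** *Suppose $E\ge CL^C(M+d)/(\epsilon^2\delta^4)$. With probability at least $1-1/E$ over $P$, the following holds simultaneously for all $k$ and all rank-$k$ memories.*

*(a) Every unit vector that passes (2) is within distance $\delta$ of a sample.*

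*(b) At most $M-k+\epsilon M$ of the $\delta$-isolated samples fail (2). If $k=M$, none fails.*

If all samples are $5\delta$-isolated, the passing vectors form well-separated clusters, one for each revealed sample. An exhaustive search therefore extracts at least $k-\epsilon M$ samples and nothing else. For LoRanPAC without a rank cap, at most $(\zeta+\epsilon)M$ samples remain hidden.

The count is nearly optimal over rank-$k$ memories, since $V$ may simply select $k$ samples. The bound does not involve the number of tasks, the eigenvalue ratio $\gamma_t$, or the accumulated error $a_t$ of Peng et al. (2025).

**Data Assumption.** Let $A_i:=x_ix_i^\top-I/d$. Let $\mathcal A$ be the symmetric $Md\times Md$ matrix with $(i,j)$ block $A_jA_i$ for $i\ne j$ and zero diagonal blocks. Define $\nu:=\|\mathcal A\|$. We call the data *well spread* if $\nu\le\log^{-4}d$.

**Proposition 1.** *Let $d\le M\le d^2$, with $d$ large, and let the samples be independent and uniform on the sphere. With probability at least $1-1/d$,*
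$$\nu\le\frac{\sqrt M}{d}\log^Cd,\qquad \mu_{d+2}(K)\le\log^Cd,\qquad \max_{i\neq j}|\langle x_i,x_j\rangle|\le\frac{\log^Cd}{\sqrt d}.$$

Thus random data are well spread for $d\le M\le d^2/\log^Cd$.

**Recovery in Polynomial Time.**

**Theorem 2.** *Fix $\epsilon\in(0,1/2]$ and let $d\ge d_0(\epsilon)$. Suppose that $M\le d^2$, the data are well spread, and*
$$E\ge d\sqrt M\,\log^Cd .$$
*Given any rank-$k$ memory, the following holds with probability at least $1-1/d$.*

*(a) In time $d^{C(\epsilon)}$, Algorithm 1 outputs at least $k-\epsilon M$ vectors. Each is within distance $1/\log d$ of a different sample.*

*(b) If $k=M$, a polynomial-time algorithm outputs all samples exactly, including their signs. Given $J$, it also outputs their labels.*

The width is smaller than $Md$ by a factor of about $\sqrt M$. When $E\ll d^2$, the sampling error in $S(z)$ typically exceeds the signal in Frobenius norm. The matrix $V$ may also be chosen to align with this error. We handle both problems with a sum-of-squares bound on the error that does not involve $V$ (Lemma 5).

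**Recovery Below Linear Width.**

**Theorem 3.** *Let the data be arbitrary, and put $D:=\sum_j\min\{\mu_j(K),\bar\lambda\}^2$. Suppose*
$$E\ge CL^C\delta^{-4}\big(\sqrt{dD}+d\bar\lambda\big). \tag{4}$$
*With probability at least $1-1/E$, every $\delta$-isolated sample passes (3), and every unit vector that passes (3) is within distance $\delta$ of a sample. This remains true if $G$ is rounded to $O(L)$ bits per entry.*

*If $M\ge d$, then (4) holds whenever $E\ge CL^C\delta^{-4}M^{2/3}d^{1/3}$.*

**Corollary 1 (Square-Root Law).** *Let the data be as in Proposition 1, and let $\delta\le1/10$.*

*(a) Suppose $E\ge CL^C\delta^{-4}\sqrt{Md}$. With probability at least $1-2/d$, the matrix $P$ and the rounded Gram matrix determine $M$ vectors, one within distance $\delta$ of each sample.*

*(b) Any memory that allows such recovery with probability at least $1/2$ has at least $cMd$ bits. In particular, a Gram matrix with $b$ bits per entry needs $E\ge c\sqrt{Md/b}$.*

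*Remark 2 (Scope).* The class-incremental experiments of Peng et al. have $d=768$, $d\le M\le d^2$, and $k\ge M/5$. The quantity $d\sqrt M$ ranges from about $3\times10^4$ to $2.3\times10^5$, against $E=10^5$. Our scalings thus match theirs, but our constants and logarithms do not certify an attack at these sizes. We recover features rather than images, and real features need not be well spread. Under truncation, we recover neither signs nor labels.

## 5 Related Work

**Analytic Continual Learning.** Peng et al. (2025) analyze the predictions made from a truncated memory, whereas we analyze its content. Truncated summaries are also communicated and merged in federated CL (Arockiaraj et al., 2026). Concatenating and truncating such summaries preserves (1).

**Data Reconstruction.** The closest result is Theorem 1 of Iurada et al. (2025). It shows that the full feature span identifies samples when $E\gg Md\log^2d$. It assumes $M=O(d)$ independent sub-Gaussian samples and a smooth activation. Those authors also observe the sign ambiguity of ReLU. Our results concern ReLU and use the stored singular values as well as the span. They allow arbitrary data, truncation, and much smaller widths. Tansley et al. (2026) give finite-width guarantees for reconstruction from trained parameters, and Wang et al. (2023) decode a gradient by tensor decomposition.

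**Learning ReLU Networks.** The rows of $(P,\Phi)$ are Gaussian examples of a network with hidden weights $x_i$ and output layer $V^\top$. The polynomial-time algorithm of Bakshi et al. (2019) needs both layers to have rank $M$, which forces $k=M\le d$. Our final exact step follows their idea of solving a linear system on a known zero pattern.

Diakonikolas et al. (2026) and Zheng (2026) learn positive sums of ReLUs in fully polynomial time, and each row of $J$ is such a sum. By the counting argument of Corollary 1(b), however, a bounded number of finite-precision outputs cannot reveal the samples at widths much below $Md$. Theorem 2 uses far fewer examples than there are hidden parameters, and its output layer may depend on those examples.

**Sources of the Techniques.** Test (2) is in the spirit of MUSIC (Schmidt, 1986). It is known for finite dictionaries that an $E\times E$ covariance can identify nearly $E^2$ sources (Fengler et al., 2021). Bounding a polynomial through a reshuffled matrix comes from Hopkins et al. (2015) and Ge and Ma (2015). Lemma 7 combines the Gaussian rounding of Ma et al. (2016) with spectral clipping in the spirit of Schramm and Steurer (2017).

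## 6 Conclusion

At nearly linear width, a rank-$k$ random-feature memory of separated data contains at least $k-\epsilon M$ training samples, however it was truncated. For well-spread data, these can be extracted efficiently at width about $d\sqrt M$. A full Gram matrix reveals random data almost as soon as it has enough bits to store them. We leave open whether efficient decoding is possible between $\sqrt{Md}$ and $d\sqrt M$, and whether truncated memories can be decoded exactly.

## References

- Arockiaraj, Parikh, Adivarahan, Kannan, Prasanna. FedRAN: Accurate and efficient analytic federated continual learning. arXiv:2606.11480, 2026.
- Bakshi, Jayaram, Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
- Chahlaoui, Gallivan, Van Dooren. Recursive calculation of dominant singular subspaces. SIAM J. Matrix Anal. Appl., 2003.
- Chen, Gittens, Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. Information and Inference, 2012.
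- I. Diakonikolas, J. Diakonikolas, Wang, Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- Fengler, Haghighatshoar, Jung, Caire. Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. IEEE Trans. Inf. Theory, 2021.
- Ge, Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. APPROX/RANDOM, 2015.
- Hopkins, Shi, Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.
- Iurada, Bombari, Tommasi, Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
- Ma, Shi, Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- McDonnell, Gong, Parvaneh, Abbasnejad, van den Hengel. RanPAC: Random projections and pre-trained models for continual learning. NeurIPS, 2023.
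- Peng, Elenter, Agterberg, Ribeiro, Vidal. LoRanPAC: Low-rank random features and pre-trained models for bridging theory and practice in continual learning. ICLR, 2025.
- Rudelson, Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
- Schmidt. Multiple emitter location and signal parameter estimation. IEEE Trans. Antennas Propag., 1986.
- Schramm, Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.
- Tansley, Makhlouf, Massart, Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Wang, Lee, Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.
- Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
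- Zhuang, Weng, Wei, Xie, Toh, Lin. ACIL: Analytic class-incremental learning with absolute memorization and privacy protection. NeurIPS, 2022.

## A Overview of the Appendix

- Appendix B fixes notation and states the standard inequalities we use.
- Appendix C contains auxiliary lemmas.
- Appendix D proves Theorems 1 and 3.
- Appendix E proves Theorem 2.
- Appendix F proves Proposition 1 and Corollary 1.

## B Notations and Standard Inequalities

For a random variable $\Xi\ge0$, write $\Xi\prec b$ if $\|\Xi\|_{L^q}\le(Cq)^Cb$ for all $q\ge L$. This relation is preserved by sums, products, square roots, and maxima of $e^{O(L)}$ variables.

An event is *likely* if it has probability at least $1-Ce^{-10L}$. By Markov's inequality, $\Xi\prec b$ makes the event $\Xi\le CL^Cb$ likely.

Below, $\xi_a$ and $\xi'_a$ are independent random signs. We often apply these facts conditionally and then take moments.

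**(T1)** For independent $Z_a$ in a normed space, the $L^q$ norm of $\|\sum(Z_a-\mathbb EZ_a)\|$ is at most twice that of $\|\sum\xi_aZ_a\|$.

**(T2)** For fixed symmetric $m\times m$ matrices with $v=\|\sum Z_a^2\|$, we have $\Pr(\|\sum\xi_aZ_a\|\ge t)\le2me^{-t^2/(2v)}$. The same holds with standard Gaussian coefficients (Tropp, 2012).

**(T3)** For independent positive semidefinite $m\times m$ matrices and $q\ge1$ (Chen et al., 2012),
$$\Big\|\,\big\|\textstyle\sum Z_a\big\|\,\Big\|_{L^q}\le C\big\|\textstyle\sum\mathbb EZ_a\big\|+C(q+\log m)\Big\|\max_a\|Z_a\|\Big\|_{L^q}.$$

**(T4)** For a fixed matrix $Z$, each of the following has probability at least $1-2e^{-t}$ (Rudelson and Vershynin, 2013):
$$\|Z\xi\|\le\|Z\|_F+C\sqrt t\,\|Z\|,\qquad |\xi^\top Z\xi'|\le C\big(\sqrt t\,\|Z\|_F+t\|Z\|\big).$$

**(T5)** For a uniformly random set $I$ of indices, $\sum_{a\ne b}Z_{ab}=4\,\mathbb E_I\sum_{a\in I,\,b\notin I}Z_{ab}$. To bound moments of the norm of the left side, it therefore suffices to treat each fixed $I$.

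Finally, define
$$T:=V\big(V^\top(\widehat K+I)V\big)^{-1/2},\qquad \ell_i:=\|T^\top e_i\|,$$
$$u(p):=(K+I)^{-1/2}h(p),\qquad W:=(K+I)^{1/2}T .$$
Then $\Psi=HT$ and $T^\top(\widehat K+I)T=I$, so $\|T\|\le1$. Also $T^\top h=W^\top u$, $\mathbb E[uu^\top]\preceq I$, and $\|u\|\le\|h\|\prec\sqrt M$.

## C Auxiliary Lemmas

**Lemma 1 (Probes).** *Let $x,y$ be unit vectors, $|b|\le1$, and $\varphi$ the standard normal density. Then*
$$\mathbb E\big[\operatorname{relu}(\langle p,y\rangle+b)\,e^{\mathrm i\omega\langle p,x\rangle}\big]=e^{-\omega^2\operatorname{dist}(x,y)^2/2}\,\chi_b(\omega\langle x,y\rangle),$$
*where $|\chi_b|\le2$ and $\chi_b(s)=-\varphi(b)e^{-\mathrm isb}s^{-2}+O(|s|^{-3})$.*

*Consequently, $r(x):=\mathbb E[h(p)\cos(\omega\langle p,x\rangle)]$ has the following properties.*

*(a) If $x$ has distance at least $\delta$ from every sample, then $\|r(x)\|\le e^{-19L}$.*

*(b) If $x$ is within distance $1/\omega$ of a $\delta$-isolated sample $x_i$, then $\|r(x)-\kappa e_i\|\le e^{-19L}$ for some $\kappa$ with $|\kappa|\ge1/(5\omega^2)$.*

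*Proof.* Integrating out the component of $p$ orthogonal to $y$ gives the identity, with
$$\chi_b(s)=\int_{-b}^\infty(g+b)\varphi(g)e^{\mathrm isg}\,dg .$$
Three integrations by parts give the expansion.

For large $C_0$, a sample at distance at least $\delta/2$ from $x$ contributes an entry of size at most $e^{-20L}$ to $r(x)$. This proves (a) and the error bound in (b). In (b), the exponential factor is at least $e^{-1/2}$. Also $\omega/2\le|s|\le\omega$, so $|\operatorname{Re}\chi_0(s)|\ge0.35\,\omega^{-2}$. ∎

**Lemma 2 (Second Moments).** *Let $v\in\mathbb R^M$ be random with $\|v\|\prec\sqrt M$ and $\Sigma=\mathbb E[vv^\top]$. Let $\widehat\Sigma$ be the empirical second moment of $n\le E$ independent copies. If $n\lambda\ge CL^CM$, then $\widehat\Sigma+\lambda I\succeq\frac12(\Sigma+\lambda I)$ is likely.*

*Proof.* Put $\bar v_a=(\Sigma+\lambda I)^{-1/2}v_a$. By (T3), $\|\sum\bar v_a\bar v_a^\top\|\prec n+M/\lambda$. Moreover,
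$$\sum_a(\bar v_a\bar v_a^\top)^2\preceq\max_a\|\bar v_a\|^2\sum_a\bar v_a\bar v_a^\top .$$
So (T1) and (T2) give
$$\Big\|\sum_a(\bar v_a\bar v_a^\top-\mathbb E\,\bar v_a\bar v_a^\top)\Big\|\prec\sqrt{(M/\lambda)(n+M/\lambda)} .$$
It is therefore likely that this norm is at most $n/2$. ∎

The next lemma is the only place where the rank of the memory enters.

**Lemma 3 (Visible Samples).** *Suppose $\widehat K_{ii}\le1$ for all $i$. Then at least $k-\epsilon M$ indices have $\ell_i\ge\epsilon/2$. If $k=M$, every index has $\ell_i^2\ge1/2$.*

*Proof.* Put $Z=V^\top(\widehat K+I)V$ and $v_i=V^\top e_i$. By Cauchy–Schwarz, $\|v_i\|^2\le\ell_i\|Z^{1/2}v_i\|$. Also $\sum_i\|Z^{1/2}v_i\|^2=\operatorname{tr}Z\le2M$. Hence
$$\sum_{i:\ \ell_i<\epsilon/2}\|v_i\|^2\le\frac\epsilon2\sqrt{M\cdot2M}\le\epsilon M .$$
The first claim follows because $\sum_i\|v_i\|^2=k$ and each $\|v_i\|\le1$.

If $k=M$, then $\ell_i^2=((\widehat K+I)^{-1})_{ii}\ge1/(\widehat K_{ii}+1)$. ∎

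## D Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Since $K_{ii}=1/2$, Bernstein's inequality and Lemma 2 make it likely that
$$\max_i\widehat K_{ii}\le1,\qquad \widehat K+I\succeq\tfrac12(K+I). \tag{5}$$
On this event, $\|W\|\le\sqrt2$ for every memory. Define
$$\Delta(x):=\frac1E\sum_au(p_a)\cos(\omega\langle p_a,x\rangle)-\mathbb E\big[u(p)\cos(\omega\langle p,x\rangle)\big]. \tag{6}$$
Then $F(x)=\|T^\top r(x)+W^\top\Delta(x)\|$, and $\Delta$ does not depend on the memory.

Apply (T1) to $\sup_x\|\Delta(x)\|$. Take an $e^{-10L}$-net of the sphere with $e^{O(dL)}$ points. Moving $x$ to the net changes the symmetrized average by an amount $\prec\omega\sqrt{Md}\,e^{-10L}\le1/E$.

Let $U$ have rows $u(p_a)^\top$. The symmetrized sum is $U^\top\operatorname{diag}(\cos(\omega Px))\,\xi$. Given $P$, (T4) and a union bound show that its maximum norm over the net has $L^q$ norm at most
$$\|U\|_F+C\sqrt{dL+q}\,\|U\| .$$
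We have $\|U\|_F\prec\sqrt{EM}$, and (T3) gives $\|U\|^2\prec E+M\le2E$. Therefore
$$\sup_x\|\Delta(x)\|\prec\sqrt{(M+d)/E}.$$

Let $\tau=\epsilon/(20\omega^2)$. By the assumption on $E$, it is likely that
$$\sqrt2\sup_x\|\Delta(x)\|+e^{-19L}<\tau .$$
Lemma 1(a) now proves part (a).

In the situation of Lemma 1(b), we get $F(x)>\ell_i/(5\omega^2)-\tau$. This proves the following statement, which we use again later.

> **(★)** If $x_i$ is $\delta$-isolated and $\ell_i\ge\epsilon/2$, then every unit vector within distance $1/\omega$ of $x_i$ passes (2).

Part (b) follows from (★) and Lemma 3. ∎

**Proof of Theorem 3.** Let $\widehat K_0$ be the empirical second moment of $h$ on block 0, and put $R:=\lambda(\widehat K_0+\lambda I)^{-1}\preceq I$. The Woodbury identity gives $\Gamma=H^{(1)}R\,H^{(2)\top}$.

By Lemma 2 and Bernstein's inequality, it is likely that
$$R\preceq2\lambda(K+\lambda I)^{-1},\qquad R_{ii}\ge\frac{\lambda}{\lambda+(\widehat K_0)_{ii}}\ge\frac12\quad\text{for all }i .$$
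Condition on such a block 0. In this proof only, let $u:=R^{1/2}h$ and $\Sigma:=\mathbb E[uu^\top]$. The eigenvalues of $\Sigma$ are those of $K^{1/2}RK^{1/2}$, so $\mu_j(\Sigma)\le2\min\{\mu_j(K),\lambda\}$. Thus $\|\Sigma\|\prec\bar\lambda$ and $\|\Sigma\|_F^2\prec D$.

Define $\Delta_1,\Delta_2$ as in (6), averaging over blocks 1 and 2 respectively. With $s(x):=R^{1/2}r(x)$,
$$F_G=\|s\|^2+\langle s,\Delta_1+\Delta_2\rangle+\langle\Delta_1,\Delta_2\rangle. \tag{7}$$

*The quadratic error.* Let $U_1,U_2$ have the rows $u(p_a)^\top$ of the two blocks, so that $\Gamma=U_1U_2^\top$. By (T3), $\|U_j\|^2\prec E\bar\lambda+M\le2E\bar\lambda$. Hence $\|\Gamma\|\prec E\bar\lambda$.

The scalar case of (T3) gives
$$\operatorname{tr}(\Sigma U_2^\top U_2)\prec ED+M\bar\lambda .$$
Apply it again, conditionally on block 2, to $\|\Gamma\|_F^2=\sum_{a\text{ in block }1}\|U_2u(p_a)\|^2$. This gives
$$\|\Gamma\|_F^2\prec E^2D+EM\bar\lambda\le E^2(D+\bar\lambda^2).$$

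Now apply (T1) to each block in turn, and pass to the net used above. The symmetrized quantity is
$$n^{-2}\,\xi^\top\operatorname{diag}(\cos(\omega P^{(1)}x))\,\Gamma\,\operatorname{diag}(\cos(\omega P^{(2)}x))\,\xi' .$$
By (T4) and a union bound,
$$\sup_x|\langle\Delta_1,\Delta_2\rangle|\prec\frac{\sqrt d\cdot E\sqrt{D+\bar\lambda^2}+d\cdot E\bar\lambda}{E^2}\le\frac{\sqrt{dD}+2d\bar\lambda}{E}.$$
Let $\tau=1/(256\omega^4)$. By (4), it is likely that this supremum is at most $\tau/4$.

*Points far from the data.* Suppose $x$ has distance at least $\delta$ from every sample. Then $\|s(x)\|\le e^{-19L}$, while $\sup_x\|\Delta_j(x)\|\prec\sqrt M$. By (7), it is likely that $F_G(x)\le\tau/2$ for all such $x$.

*Isolated samples.* If $x_i$ is $\delta$-isolated, Lemma 1(b) gives $\|s(x_i)\|\ge1/(8\omega^2)$. By (T1) and (T2),
$$|\langle s(x_i),\Delta_j(x_i)\rangle|\prec\|s(x_i)\|\sqrt{\bar\lambda/E}.$$
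By (4), it is likely that the middle term of (7) has magnitude at most $\|s(x_i)\|^2/4$ for all such $i$. Then $F_G(x_i)\ge2\tau$.

*Rounding.* It is likely that $\|G\|\le e^{3L}$, and the inverse defining $\Gamma$ has norm at most one. Entrywise errors of size $e^{-CL}$ therefore change $F_G$ by less than $\tau/2$.

*The worst case.* Suppose $M\ge d$ and $E\ge M^{2/3}d^{1/3}$. Then $\bar\lambda\le(M/d)^{1/3}$ and $D\le\bar\lambda\operatorname{tr}K\le\bar\lambda M$. Both $\sqrt{dD}$ and $d\bar\lambda$ are thus at most $M^{2/3}d^{1/3}$. ∎

## E Proof of Theorem 2

Deleting rows preserves (1), so assume $E\le d^3$. Then $L\asymp\log d$ and $\omega\asymp\log^{3/2}d$. Throughout, $o(1)$ refers to $d\to\infty$ with $\epsilon$ fixed. Pseudo-expectations satisfy the Cauchy–Schwarz inequality for vector polynomials of degree at most three.

### E.1 Signal and Noise

Write $A(w):=\sum_iw_iA_i$ and $g_i(x):=x^\top A_ix$. We will use $A_i^2\preceq I$ and $A_i^2\preceq x_ix_i^\top+I/d^2$.

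**Lemma 4.** *The following hold for well-spread data with $M\le d^2$.*

*(a) The polynomial $\sum_iw_i^2\|A_ix\|^2+\nu\|w\|^2\|x\|^2-\|A(w)x\|^2$ is a sum of squares of forms bilinear in $(w,x)$.*

*(b) For $i\ne j$, $\|A_jx_i\|\le2\nu$ and $|\langle x_i,x_j\rangle|\le2\nu+1/d$.*

*(c) Every pseudo-expectation has $\widetilde{\mathbb E}\|g(x)\|^2\le2$. Also $\|X\|^2\le3\sqrt M$.*

*Proof.* The polynomial in (a) equals $(w\otimes x)^\top(\nu I-\mathcal A)(w\otimes x)$.

For (b), use $\|A_jA_i\|\le\nu$, together with $A_ix_i=(1-1/d)x_i$ and $A_jx_i=\langle x_i,x_j\rangle x_j-x_i/d$.

For (c), apply Cauchy–Schwarz and then (a) with $w=g(x)$:
$$\widetilde{\mathbb E}\|g\|^2=\widetilde{\mathbb E}\langle x,A(g)x\rangle\le\big(\widetilde{\mathbb E}\|A(g)x\|^2\big)^{1/2}\le\big((1+\nu)\,\widetilde{\mathbb E}\|g\|^2\big)^{1/2}.$$
Evaluation at a point is a pseudo-expectation. So every unit $x$ satisfies
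$$\|X^\top x\|^2=M/d+\sum_ig_i(x)\le M/d+\sqrt{2M}\le3\sqrt M .\qquad∎$$

A direct computation gives $\mathbb E[h_i(p)pp^\top]=(I+x_ix_i^\top)/\sqrt{2\pi}$, so $\mathbb E[h_i(p)Q(p)]=A_i$. Abbreviate $u_a=u(p_a)$ and $Q_a=Q(p_a)$, and define
$$Z_{al}:=u_{al}Q_a-\mathbb E[u_{al}Q_a],\qquad N_l:=\frac1E\sum_aZ_{al},\qquad N(v):=\sum_lv_lN_l .$$
Then
$$S(z)=A(Tz)+N(Wz). \tag{8}$$

**Lemma 5 (Noise Certificate).** *There is a symmetric matrix $\mathcal S$, not depending on the memory, such that*
$$\sum_l(x^\top N_lx)^2=(x\otimes x)^\top\mathcal S\,(x\otimes x),\qquad \theta:=\|\mathcal S\|\prec d\sqrt M/E .$$

*Proof.* Take $\mathcal S=E^{-2}(\mathcal D+\mathcal O)$, where
$$\mathcal D:=\sum_{a,l}\operatorname{vec}(Z_{al})\operatorname{vec}(Z_{al})^\top,\qquad \mathcal O:=\sum_{a\ne b}\sum_lZ_{al}\otimes Z_{bl}.$$

*The diagonal part.* Every matrix $B$ satisfies $\mathbb E\langle Q,B\rangle^2\le4\pi\|B\|_F^2$, and $\|Q\|_F\prec d$. By (T3),
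$$\Big\|\sum_a\operatorname{vec}(Q_a)\operatorname{vec}(Q_a)^\top\Big\|\prec E+d^2 .$$
Since $\mathbb E[uu^\top]\preceq I$, we also have $\sum_l\langle\mathbb E[u_lQ],B\rangle^2\le4\pi\|B\|_F^2$. Together with $\max_a\|u_a\|^2\prec M$, these give
$$\|\mathcal D\|\prec M(E+d^2)\le2Ed\sqrt M .$$

*One fixed direction.* Fix a unit vector $v$ and let $f(p)=\langle v,u(p)\rangle$. Then $\mathbb Ef^2\le1$ and $f$ is $\|X\|$-Lipschitz. Gaussian concentration gives $|f|\prec\|X\|$.

For each unit $y$, we have $\|Qy\|^2\prec d$. Split $\mathbb E[f^2\|Qy\|^2]$ according to the likely event $\|Qy\|^2\le CL^Cd$. On this event use $\mathbb Ef^2\le1$, and on its complement use Cauchy–Schwarz. This shows $\|\mathbb E[f^2Q^2]\|\le CL^Cd$.

By (T3) and Lemma 4(c),
$$\Big\|\sum_bf(p_b)^2Q_b^2\Big\|\prec Ed+\|X\|^2d^2\le4Ed. \tag{9}$$
The same argument with $f\equiv1$ gives $\|\sum_aQ_a^2\|\prec Ed$.

*The off-diagonal part.* By (T5), fix a set $I$ of rows and put $N'(v):=\sum_{b\notin I}\sum_lv_lZ_{bl}$. For fixed $v$, (T1), (T2), and (9) give $\|N'(v)\|\prec\|v\|\sqrt{Ed}$. The vectors $u_a$ with $a\in I$ are independent of $N'$. Therefore
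$$\max_{a\in I}\|N'(u_a)\|\prec\sqrt{MEd}.$$

Given $N'$, the sum $\sum_{a\in I,\,b\notin I}\sum_lZ_{al}\otimes Z_{bl}$ is the centered version of $\sum_{a\in I}Q_a\otimes N'(u_a)$. Moreover,
$$\Big\|\sum_{a\in I}Q_a^2\otimes N'(u_a)^2\Big\|\le\max_{a\in I}\|N'(u_a)\|^2\,\Big\|\sum_aQ_a^2\Big\|\prec M(Ed)^2 .$$
Applying (T1) and (T2) once more yields $\|\mathcal O\|\prec Ed\sqrt M$. ∎

From now on, assume that $\theta\le\log^{-4}d$. Assume also that (5), (★), and Theorem 1(a) hold with parameters $(\gamma,\delta)$. These events are likely, since $M+d\le2d\sqrt M$ and $E\ge d\sqrt M\log^Cd$.

**Lemma 6 (Samples Are Eigenvectors).** *Let $z$ be a unit vector and $w=Tz$. Then $\|S(z)x_i-w_ix_i\|\le C\log^{-2}d$ for every $i$. Moreover, $S(z)$ has at most $10/\gamma^2$ eigenvalues of magnitude at least $\gamma/2$.*

*Proof.* Lemma 5 and $\|W\|\le\sqrt2$ give $\|N(Wz)\|\le\sqrt{2\theta}$. Lemma 4(a) and (b) give
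$$\|A(w-w_ie_i)\,x_i\|^2\le4\nu^2+\nu .$$
The first claim follows from (8).

By Lemma 4(a), $A(w)^2\preceq\sum_iw_i^2A_i^2+\nu I$, and the sum has trace at most one. So $A(w)$ has at most $1/(\gamma^2/9-\nu)\le10/\gamma^2$ eigenvalues of magnitude at least $\gamma/3$. Weyl's inequality gives the second claim. ∎

### E.2 Rounding

**Lemma 7.** *For every $\sigma\in(0,1)$ there are $\gamma\in(0,1/2]$ and $C(\sigma)$ with the following property. Suppose*
$$\sum_ia_ia_i^\top\preceq I_k,\qquad \sum_i\widetilde{\mathbb E}\langle a_i,z\rangle^4\ge\sigma .$$
*For some projector in Step 2, each draw of $\Omega$ has probability at least $(4k)^{-C(\sigma)}$ of listing a unit vector $\hat z$ with $\max_i|\langle a_i,\hat z\rangle|\ge\gamma$.*

*Proof.* *Choosing a level.* Let $\Sigma=\widetilde{\mathbb E}[zz^\top]$, and let $\Pi_\lambda$ project onto its eigenvectors with eigenvalue at most $\lambda$. Put $s_i=a_i^\top\Sigma a_i$ and $t_i=\widetilde{\mathbb E}\langle a_i,z\rangle^4$. Then $t_i\le\|a_i\|^2s_i$ and $\sum_is_i\le1$.

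Call $i$ *good* if $t_i>0$ and $t_i\ge\sigma s_i/2$. The good indices satisfy $\sum t_i\ge\sigma/2$. With $\Lambda:=512/\sigma^3$,
$$\sum_{i\text{ good}}\Lambda t_i\,\|(I-\Pi_{\Lambda t_i})a_i\|^2\le\int_0^\infty\sum_i\|(I-\Pi_\lambda)a_i\|^2\,d\lambda\le\int_0^\infty\operatorname{rank}(I-\Pi_\lambda)\,d\lambda=1 .$$
Hence some good $i$ has $\|(I-\Pi_\lambda)a_i\|\le\sigma/16$ for $\lambda=\Lambda t_i$.

Write $a=a_i$, $a'=\Pi_\lambda a$, and $z'=\Pi_\lambda z$. Note that $\|a\|^2\ge\sigma/2$. We have
$$\langle a,z\rangle^4-\langle a',z\rangle^4=\langle a-a',z\rangle\langle a+a',z\rangle\,\big(\langle a,z\rangle^2+\langle a',z\rangle^2\big).$$
The first two factors form a quadratic form of norm at most $\sigma/8$. The last factor is a sum of squares with pseudo-expectation at most $2s_i$. Therefore
$$\widetilde{\mathbb E}\langle a,z'\rangle^4\ge t_i-\sigma s_i/4\ge t_i/2=\rho\lambda,\qquad \rho:=\frac1{2\Lambda}. \tag{10}$$

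*A variance bound.* Let $B$ be a tensor of order $m\in\{1,2,3\}$ with unit Frobenius norm, flattened to a $k^{m-1}\times k$ matrix $\bar B$. The polynomial $\|\bar Bz'\|^2\|z\|^{2m-2}-\langle B,z'^{\otimes m}\rangle^2$ is a sum of squares. Hence
$$\widetilde{\mathbb E}\langle B,z'^{\otimes m}\rangle^2\le\widetilde{\mathbb E}\|\bar Bz'\|^2\le\lambda. \tag{11}$$

Put $\mathcal T(\Omega):=\lambda^{-1}\widetilde{\mathbb E}[(z'^\top\Omega z')\,z'z'^\top]$. As a Gaussian series, its variance parameter in (T2) is
$$\lambda^{-2}\sup_{\|y\|=1}\big\|\widetilde{\mathbb E}[\langle y,z'\rangle\,z'^{\otimes3}]\big\|_F^2\le1,$$
by Cauchy–Schwarz and (11).

Let $\hat a=a/\|a\|$ and $Z_0=\mathcal T(\hat a\hat a^\top)$. Then (11) gives $\|Z_0\|_F\le1$, and (10) gives $\hat a^\top Z_0\hat a\ge\rho$.

*A favorable draw.* Decompose $\Omega=\beta\,\hat a\hat a^\top+\Omega^\perp$, where $\beta\sim\mathcal N(0,1)$ is independent of $\Omega^\perp$. Removing one Gaussian coordinate does not increase the variance parameter. So (T2) gives $\|\mathcal T(\Omega^\perp)\|\le\sqrt{2\log(4k)}$ with probability at least $1/2$.

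With probability at least $(4k)^{-C/\rho^2}$, this bound holds and $\beta\ge8\sqrt{2\log(4k)}/\rho$. In that case $Z:=\mathcal T(\Omega)/\beta$ satisfies $\|Z-Z_0\|\le\rho/8$.

It follows that $\|Z\|\le2$, that $\hat a^\top Z\hat a\ge7\rho/8$, and that $Z$ has at most $8/\rho^2$ eigenvalues above $\rho/2$. The projection of $\hat a$ onto the corresponding eigenvectors has squared norm at least $3\rho/16$. One of them therefore satisfies $\langle\hat a,\hat z\rangle^2\ge3\rho^3/128$. Take $\gamma^2=\sigma\rho^3/100$. ∎

### E.3 Proof of Theorem 2(a)

By Lemma 4(b), the samples have pairwise distance $1-o(1)$. By Theorem 1(a), the members of $\mathcal R$ are within distance $\delta$ of distinct samples. Let $\mathcal U$ index the samples not yet represented in $\mathcal R$.

*Step 1 is feasible if some $i\in\mathcal U$ has $\ell_i\ge\epsilon/2$.* Evaluate at $x=x_i$ and $z=T^\top e_i/\ell_i$. Lemma 6 gives $x^\top S(z)x\ge\ell_i-o(1)\ge\epsilon/4$. If $y\in\mathcal R$ represents $x_j$, then
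$$\langle y,x_i\rangle^2\le\langle x_j,x_i\rangle^2+\delta\le2\delta .$$

*Every feasible solution yields a new sample.* Put $w=Tz$, a linear polynomial in $z$ with $\widetilde{\mathbb E}\|w\|^2\le1$. By (8), Cauchy–Schwarz, and Lemma 5,
$$\epsilon/4\le\big(\widetilde{\mathbb E}\|A(w)x\|^2\big)^{1/2}+\sqrt{2\theta}.$$

If $y\in\mathcal R$ represents $x_j$, then $x_jx_j^\top\preceq yy^\top+\delta I$. The constraint for $y$ thus gives $\widetilde{\mathbb E}[w_j^2\langle x_j,x\rangle^2]\le3\delta\,\widetilde{\mathbb E}w_j^2$. Lemma 4(a) and (c) now imply
$$\frac{\epsilon^2}{16}-o(1)\le\sum_{i\in\mathcal U}\widetilde{\mathbb E}[w_i^2\,g_i(x)]\le\Big(2\sum_{i\in\mathcal U}\widetilde{\mathbb E}w_i^4\Big)^{1/2}.$$

So Lemma 7 applies to the vectors $a_i=T^\top e_i$, $i\in\mathcal U$, with $\sigma=\epsilon^4/600$. With probability at least $1-d^{-10}$, Step 2 lists some $\hat z$ with $|(T\hat z)_i|\ge\gamma$ for an $i\in\mathcal U$. In particular, $\ell_i\ge\gamma$.

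By Lemma 6, the subspace formed in Step 3 has dimension at most $10/\gamma^2$. The component of $x_i$ orthogonal to it has norm at most $C\gamma^{-1}\log^{-2}d\le1/(2\omega)$. Some net point is therefore within distance $1/\omega$ of $x_i$, and it passes the test by (★). After Step 4, $x_i$ is represented.

Take a union bound over the at most $M$ rounds. When the algorithm stops, every sample with $\ell_i\ge\epsilon/2$ is represented. Lemma 3 shows that there are at least $k-\epsilon M$ such samples, and that all samples qualify if $k=M$. Every step takes time $d^{C(\epsilon)}$. ∎

### E.4 Proof of Theorem 2(b)

Split the rows into two halves. Factor the block of $G=\Phi\Phi^\top$ that belongs to the first half, and run Algorithm 1 on it with $\epsilon=1/2$. The output represents every sample and is independent of the second half. Condition on it.

Fix an output $y$ representing $x_i$. For the analysis, choose its sign so that $\|y-x_i\|\le2\delta$. Let $I_\pm$ be the rows of the second half with $1\le\pm\langle p_a,y\rangle\le2$.

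Except with probability $d^{-10}$, both sets have at least $E/20$ rows, and $|\langle p_a,y-x_i\rangle|<1$ throughout the second half. Then $H_{ai}=0$ on $I_-$, and $H_{ai}=\langle p_a,x_i\rangle$ on $I_+$.

**Claim.** *Conditionally on $\langle p,y\rangle=t$ with $1\le|t|\le2$, the vector*
$$v(p):=\big((h_j(p))_{j\ne i},\ \sqrt M\,\langle p,x_i\rangle\big)$$
*has second moment at least $c\,\omega^{-4}I$.*

*Proof of the claim.* All expectations here are conditional on $t$. For $j\neq i$, write $x_j=\beta_jy+\alpha_j\bar x_j$, where $\bar x_j\perp y$ is a unit vector and $\alpha_j>0$. Lemma 4(b) gives $\beta_j=o(1)$, and the $\bar x_j$ have pairwise distance at least $1/2$.

Let $\psi_j=e^{\mathrm i\omega\langle p,\bar x_j\rangle}$. Lemma 1, applied in $y^\perp$, gives
$$|\mathbb E[h_j\psi_j]|\ge c\,\omega^{-2},\qquad |\mathbb E[h_l\psi_j]|\le d^{-10}\quad(l\ne i,j).$$
Direct Gaussian integration gives $|\mathbb E[\langle p,x_i\rangle\psi_j]|\le d^{-10}$, and $|\mathbb E[\psi_j\overline{\psi_l}]|\le d^{-10}$ for $l\ne j$. In particular, the Gram matrix of the $\psi_j$ has norm at most two.

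Let $f=\langle(w,w_0),v(p)\rangle$ with $\|w\|^2+w_0^2=1$. Testing $f$ against the $\psi_j$ yields
$$\sqrt2\,\|f\|_{L^2}\ge c\,\omega^{-2}\|w\|-2Md^{-10}.$$
The triangle inequality yields
$$\|f\|_{L^2}\ge\sqrt M\,\big(|w_0|/2-3\|w\|\big).$$
Use the first bound if $\|w\|\ge1/20$, and the second otherwise. This proves the claim.

Now apply Lemma 2 to $v$ on each of $I_\pm$, with $\lambda$ equal to half the lower bound in the claim. It is likely that the vectors $v(p_a)$ span $\mathbb R^M$ on each set. Thus $H_{I_+}$ has trivial kernel, and the kernel of $H_{I_-}$ is spanned by $e_i$. A union bound covers all $i$.

Since $V$ is orthogonal, exactly one of $\Phi_{I_+}$ and $\Phi_{I_-}$ has a nonzero kernel. A unit vector $z$ in that kernel satisfies $\Phi z=\pm He_i$, and nonnegativity fixes the sign.

The positive entries of $He_i$ give at least $d$ equations $\langle p_a,x_i\rangle=H_{ai}$. These determine $x_i$, because any $d$ rows of $P$ are almost surely independent. Finally, $H$ has full column rank, so $J=YH^\top$ determines the labels. ∎

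## F Proofs for Random Data

**Proof of Proposition 1.** Here take $L=\log d$. For a uniform unit vector $x$ and any unit vector $y$,
$$\Pr(|\langle x,y\rangle|\ge t)\le2e^{-dt^2/2}. \tag{12}$$
Hence $\rho:=\max_{i\ne j}|\langle x_i,x_j\rangle|\prec d^{-1/2}$.

Every fixed matrix $B$ satisfies $\mathbb E\langle A_i,B\rangle^2\le2\|B\|_F^2/d^2$, and $\|A_i\|_F\le1$. Let $\Theta_{ij}:=\langle A_i,A_j\rangle$. By (T3), $\|\Theta\|\prec1$ and $\|X\|^2\prec M/d$.

*The bound on $\nu$.* By (T5), it suffices to bound the submatrix of $\mathcal A$ with block rows in a fixed set $I$ and block columns outside $I$. Its squared norm is $\|\sum_{i\in I}R_i^\top R_i\|$, where $R_i:=[A_jA_i]_{j\notin I}$.

Given the samples outside $I$, the summands are independent. For $v=(v_j)_{j\notin I}$,
$$\mathbb E\|R_iv\|^2=\sum_{m=1}^d\mathbb E\Big\langle A_i,\sum_jA_je_mv_j^\top\Big\rangle^2\le\frac2{d^2}\sum_{j,l\notin I}\Theta_{jl}\langle v_j,v_l\rangle .$$
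So the conditional mean of the sum has norm $\prec M/d^2$.

Next, use $A_i^2\preceq x_ix_i^\top+I/d^2$ and $A_jx_i=\langle x_i,x_j\rangle x_j-x_i/d$. These give
$$\|R_i\|^2=\Big\|\sum_{j\notin I}A_jA_i^2A_j\Big\|\le2\rho^2\|X\|^2+\frac{3M}{d^2}\prec\frac M{d^2}.$$
By (T3), $\nu\prec\sqrt M/d$.

*The bound on $\mu_{d+2}(K)$.* The Hermite expansion of ReLU gives
$$K_{ij}=\sum_{m\ge0}b_m\langle x_i,x_j\rangle^m,\qquad b_m\ge0,\quad \sum_mb_m=\tfrac12,\quad b_3=0 .$$
Write $\langle x_i,x_j\rangle^2=\Theta_{ij}+1/d$. The constant and linear terms together have rank at most $d+1$. The remainder has norm at most $\|\Theta\|+1+M\rho^4\prec1$. ∎

**Proof of Corollary 1.** (a) If $E\ge\sqrt{Md}$, then $\bar\lambda\le\sqrt{M/d}$. Proposition 1 gives
$$D\le(d+1)\bar\lambda^2+\mu_{d+2}(K)\operatorname{tr}K\le M\log^Cd .$$
So (4) holds. The samples are also $1/2$-isolated. By Theorem 3, the passing vectors form exactly $M$ clusters, each within distance $\delta$ of a sample. These have diameter at most $2\delta$ and mutual distance at least $3\delta$. Output one vector from each.

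(b) Fix all randomness that is independent of the data, including $P$. A memory of $s$ bits can produce at most $2^s$ lists. By (12), a fixed list of $M$ vectors comes within distance $1/2$ of every sample with probability at most $(2Me^{-3d/8})^M$. Success with probability at least $1/2$ therefore requires
$$2^s\,(2Me^{-3d/8})^M\ge1/2 .$$
Since $M\le d^2$, this forces $s\ge cMd$. ∎
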